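# A SHORT PROOF OF FAITHFUL RULE EXTRACTION FOR DRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rules extracted from a model over knowledge graphs are faithful if, on every dataset, they derive exactly the facts that the model predicts. Wang, Tena Cucala, Cuenca Grau and Horrocks (2024) gave an algorithm that extracts faithful rules from any DRUM model. In this paper, we give a simpler, self-contained proof of their theorem. The model predicts a fact when the paths between its two constants have total weight above a threshold, and a match of an extracted rule is a subset of these paths whose weight is already above the threshold. Soundness follows at once. For completeness, we take a minimal such subset; removing one path from it yields the cardinality bound used by the algorithm. We also derive the algorithm's running time and clarify the conditions under which its published form holds.

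## 1 INTRODUCTION

Completing a knowledge graph (KG) means predicting missing facts from those already known. Models such as NEURAL-LP (Yang et al., 2017) and DRUM (Sadeghian et al., 2019) learn to do this from examples, and they offer Datalog rules as explanations. Such explanations can be relied upon if they are *faithful*: on every dataset, the rules should derive only predicted facts (*soundness*) and all predicted facts (*completeness*).

Tena Cucala et al. (2022) studied these properties for NEURAL-LP, whose predictions depend on how many times a rule body matches the data. For monotonic max-sum graph neural networks, Tena Cucala et al. (2023) showed that aggregation can be limited to boundedly many neighbours, and thereby obtained faithful programs with inequalities. Morris et al. (2025) extended this approach to networks with scoring functions. For DRUM, Wang et al. (2024) showed that plain Datalog is insufficient, introduced *multipath rules*, and gave an algorithm that extracts a faithful program of such rules. The correctness and running time of this algorithm form their main result (their Theorem 3). We know of no proof of it other than theirs.

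The obstacle is that the model sums over arbitrarily many paths, whereas each rule mentions a fixed number. For example, suppose that a model recommends a film to a user when its score exceeds 1. The user's own viewing of the film contributes 0.5, and each viewing by someone she follows contributes 0.4. If she has viewed the film and follows a hundred other viewers, then 101 paths contribute to the score.

To prove completeness, Wang et al. (2024) compare the path counts in the data with bounds computed by their algorithm. They construct one rule if some count exceeds its bound and a different rule otherwise, and they verify for each that it fires and is extracted. Soundness is a separate argument with two cases of its own. Both directions also distinguish facts of the form $R(c,c)$ from the others.

In this paper, we instead discard paths for as long as the remaining weight exceeds the threshold. In the example, we end with three followed viewers, or with the user's own viewing and two followed viewers. One chain of inequalities shows that any set obtained in this way respects the algorithm's bounds, so the counts in the data never have to be compared with them. We also treat the equality of two constants as a path of length zero, so empty bodies and facts $R(c,c)$ need no cases of their own. Soundness and completeness then follow from the same description of rule matches.

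The use of minimal sets is classical. They give the prime implicants of a positive threshold function (see Crama & Hammer, 2011), and searching for subsets of weights that exceed a threshold is an early method for extracting propositional rules from neural networks (Fu, 1991; Towell & Shavlik, 1993). Our contribution is to apply this idea to the paths in a dataset. The rule language, the algorithm, the expansion of DRUM into path counts and the way of counting the algorithm's steps are due to Wang et al. (2024). We assume none of their results.

In Section 2, we fix our notation. In Section 3, we describe the model in terms of sets of paths. In Section 4, we do the same for rules and state the theorem. The full proof is in Appendix A.

## 2 BACKGROUND

**Datalog.** We fix binary predicates $R_1,\dots,R_\delta$. For $1\le k\le\delta$, we use $R_{\delta+k}(u,v)$ as another way of writing the atom $R_k(v,u)$. A *fact* is an atom whose arguments are constants, and a *dataset* $\mathcal D$ consists of finitely many facts.

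A *rule* has the form $H\leftarrow B$. Its head $H$ is an atom, and its body $B$ is built from atoms and inequalities $u\not\approx v$ using $\wedge$ and $\vee$. The empty conjunction $\top$ is true and the empty disjunction is false. A fact is true in $\mathcal D$ if it belongs to $\mathcal D$, and an inequality between constants is true if they are distinct. The rule *derives* $H\sigma$ from $\mathcal D$ whenever $\sigma$ maps the rule's variables to constants of $\mathcal D$ and makes $B$ true. Head variables need not occur in the body. For a *program* $\mathcal R$, that is, a finite set of rules, $T_{\mathcal R}(\mathcal D)$ is the set of facts that its rules derive from $\mathcal D$.

**The DRUM Model.** A model $\mathcal M=(\mathbf a^1,\dots,\mathbf a^\delta,\beta)$ of rank $N\ge1$ and depth $L\ge1$ consists of tensors $\mathbf a^h\in[0,1]^{N\times L\times(2\delta+1)}$ and a threshold $\beta\in\mathbb R$. Given $\mathcal D$, we use matrices indexed by the constants of $\mathcal D$. For $k\le2\delta$, the entry $\mathbf M_k(c,d)$ is 1 if $R_k(c,d)\in\mathcal D$ and 0 otherwise, while $\mathbf M_{2\delta+1}$ is the identity. For $1\le h\le\delta$, let

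$$\mathbf V^h=\sum_{i=1}^N\prod_{j=1}^L\left(\sum_{k=1}^{2\delta+1}\mathbf a^h(i,j,k)\,\mathbf M_k\right).\tag{1}$$

The set $T_{\mathcal M}(\mathcal D)$ of predictions consists of the facts $R_h(c,d)$ with $\mathbf V^h(c,d)>\beta$.

**Relations between Models & Programs.** We call $\mathcal R$ *faithful* for $\mathcal M$ if $T_{\mathcal R}(\mathcal D)=T_{\mathcal M}(\mathcal D)$ for all datasets $\mathcal D$. The inclusion from left to right is *soundness*, and the reverse inclusion is *completeness*.

## 3 ANALYSING PREDICTIONS IN DRUM

Let $\Omega$ be the set of words of length at most $L$ over $\{1,\dots,2\delta\}$, including the empty word $\lambda$. A *path* from $c$ to $d$ in $\mathcal D$ consists of a *label* $w=k_1\cdots k_\ell\in\Omega$ and a sequence $c=d_0,\dots,d_\ell=d$ of constants of $\mathcal D$ such that $R_{k_j}(d_{j-1},d_j)\in\mathcal D$ for $1\le j\le\ell$. Constants may repeat. In particular, a path from $c$ to $d$ with label $\lambda$ exists exactly when $c=d$.

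A sequence in $\{1,\dots,2\delta+1\}^L$ *reduces* to the word obtained by deleting every occurrence of $2\delta+1$. The *weight* of $w\in\Omega$ for the predicate $R_h$ is

$$\varphi_h(w)=\sum_{(k_1,\dots,k_L)\text{ reducing to }w}\ \ \sum_{i=1}^N\prod_{j=1}^L\mathbf a^h(i,j,k_j)\ \ge\ 0.\tag{2}$$

The *profile* of a set $S$ of paths is the function $C$ on $\Omega$ where $C(w)$ is the number of paths in $S$ with label $w$. The weight of $S$ is $\varphi_h(S)=\sum_{w\in\Omega}C(w)\,\varphi_h(w)$.

The following is Lemma 1 of Wang et al. (2024), phrased in terms of paths. It is obtained by multiplying out (1).

**Lemma 1.** *If $P$ is the set of all paths from $c$ to $d$ in $\mathcal D$, then $\mathbf V^h(c,d)=\varphi_h(P)$.*

To realise the example from Section 1, let $R_1,R_2,R_3$ be *follows*, *viewed* and *recommend*, and take $N=1$, $L=2$ and $\beta=1$. Set $\mathbf a^3(1,1,1)=0.4$, $\mathbf a^3(1,1,7)=0.5$, $\mathbf a^3(1,2,2)=1$, and all other tensor entries to 0. The labels of positive weight for $R_3$ are then *follows·viewed*, with weight 0.4, and *viewed*, with weight 0.5.

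## 4 FAITHFUL RULE EXTRACTION FOR DRUM

We index the multipath rules of Wang et al. (2024) by profiles.

**Definition 1.** *For a non-empty word $w=k_1\cdots k_\ell\in\Omega$ and an integer $n\ge0$, the* multipath conjunction *$\phi_{w,n}$ is*

$$\bigwedge_{p=1}^{n}\ \bigwedge_{j=1}^{\ell}R_{k_j}(z^p_{j-1},z^p_j)\ \wedge\bigwedge_{1\le p<q\le n}\ \bigvee_{j=1}^{\ell-1}z^p_j\not\approx z^q_j,\tag{3}$$

*where $z^p_0=x$, $z^p_\ell=y$, and the remaining variables are distinct and used only for this $w$. Let $C:\Omega\to\{0,1,2,\dots\}$ satisfy $C(\lambda)\le1$. The rule $r_{h,C}$ is*

$$R_h(x,y)\leftarrow\bigwedge_{w\in\Omega\setminus\{\lambda\}}\phi_{w,C(w)},$$

*with $y$ replaced by $x$ throughout if $C(\lambda)=1$.*

These rules are designed to ask for a given number of distinct paths with each label. The next lemma makes this precise, with the empty label included.

**Lemma 2.** *Rule $r_{h,C}$ derives $R_h(c,d)$ from $\mathcal D$ if and only if some set of paths from $c$ to $d$ in $\mathcal D$ has profile $C$.*

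Algorithm 1 computes the weights (2), assigns a bound to each label, and returns the rules whose profiles respect the bounds and weigh more than $\gamma$.

---

**Algorithm 1:** Multipath rule extraction (Wang et al., 2024).

**Input:** A model $\mathcal M=(\mathbf a^1,\dots,\mathbf a^\delta,\beta)$ and a threshold $\gamma$.

1. $\mathcal R:=\emptyset$;
2. **foreach** $h\in\{1,\dots,\delta\}$ **do**
3. &emsp;**foreach** $w\in\Omega$ **do** $\varphi_h(w):=0$;
4. &emsp;**foreach** $(k_1,\dots,k_L)\in\{1,\dots,2\delta+1\}^L$ **do**
5. &emsp;&emsp;$w:=$ the word to which $(k_1,\dots,k_L)$ reduces;
6. &emsp;&emsp;$\varphi_h(w):=\varphi_h(w)+\sum_{i=1}^N\prod_{j=1}^L\mathbf a^h(i,j,k_j)$;
7. &emsp;**foreach** $w\in\Omega$ **do**
8. &emsp;&emsp;**if** $|w|\le1$ **then** $\omega_h(w):=1$; **else** $\omega_h(w):=\lfloor\beta/\varphi_h(w)\rfloor+1$;
9. &emsp;**foreach** $C$ with $C(w)\in\{0,\dots,\omega_h(w)\}$ for all $w\in\Omega$ **do**
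10. &emsp;&emsp;**if** $\sum_{w\in\Omega}C(w)\,\varphi_h(w)>\gamma$ **then** add $r_{h,C}$ to $\mathcal R$;
11. **return** $\mathcal R$;

---

This is the original algorithm in different notation. Our lines 3–6, 7–8 and 9–10 are its lines 4–10, 11–13 and 14–17, respectively. The choices $C(\lambda)=0$ and $C(\lambda)=1$ give the tests and rules in its lines 16 and 17.

Both versions need a convention for the expression $\lfloor\beta/\varphi_h(w)\rfloor+1$, which is undefined if $\varphi_h(w)=0$ and may be negative if $\beta<0$. We read it as 0 in these situations. For zero weights, this follows the explanation accompanying the original algorithm.

Let $m=|\Omega|-1=\sum_{\ell=1}^L(2\delta)^\ell$, and let $\omega\ge1$ be the largest of the bounds $\omega_h(w)$. As in the original analysis, an arithmetic operation counts as one step.

**Theorem 1** (Wang et al., 2024, Theorem 3)**.** *For every DRUM model $\mathcal M$, the program returned by Algorithm 1 with $\gamma=\beta$ is faithful for $\mathcal M$. The number of steps taken by the algorithm is*

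$$\mathcal O\Big(\delta L\,\big(N(2\delta+1)^L+m\,\omega^2(\omega+1)^m\big)\Big).\tag{4}$$

By Lemma 1, the model predicts a fact when some set of paths weighs more than $\beta$. By Lemma 2, the program derives the fact when some such set also respects the bounds. The proof consists in observing that a minimal such set always does. In our example, the bound for *follows·viewed* is $\lfloor1/0.4\rfloor+1=3$. A minimal set consisting of the user's own viewing and two followed viewers corresponds to the rule

$$\begin{aligned}\text{recommend}(x,y)\leftarrow{}&\text{viewed}(x,y)\wedge\text{follows}(x,z)\wedge\text{viewed}(z,y)\\&\wedge\text{follows}(x,z')\wedge\text{viewed}(z',y)\wedge z\not\approx z'.\end{aligned}$$

Wang et al. (2024) state the running time as

$$\mathcal O\big(LK(N+\omega^K)\big),\qquad\text{where }K=(2\delta)^{L+1}.\tag{5}$$

They reach this form by replacing the bases $2\delta+1$ and $\omega+1$ with $2\delta$ and $\omega$, which absorbs a factor depending only on $\delta$ and $L$. The same replacements take (4) to (5), because $m=(K-2\delta)/(2\delta-1)$ gives $\delta m\le K$ and $m+2\le K$. Theorem 1 therefore includes their bound in the sense in which they derive it.

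We state (4) because its hidden constant is absolute. With an absolute constant, (5) is true when $\delta,\omega\ge2$ and $L\le2\delta$, but it is false in general, for instance when $\omega=1$. Appendix B gives the details, which are not needed for Theorem 1.

## 5 LIMITATIONS AND FUTURE WORK

Our proof depends on the weights being non-negative, as they are in DRUM. It also leaves the cost of Algorithm 1 unchanged. It does show that the rules whose profiles are pointwise minimal among those passing the test in line 10 already form a faithful program, since the completeness argument uses no others. Whether these rules are few enough to enumerate for trained models remains to be examined.

## REPRODUCIBILITY STATEMENT

Appendix A proves both lemmas and Theorem 1 from the definitions. Appendix B proves our claims about the bound (5). No experiments are involved.

## REFERENCES

Yves Crama and Peter L. Hammer. *Boolean Functions: Theory, Algorithms, and Applications*. Cambridge University Press, 2011.

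LiMin Fu. Rule learning by searching on adapted nets. In *AAAI*, 1991.

Matthew Morris, David J. Tena Cucala, and Bernardo Cuenca Grau. Logical expressivity and explanations for monotonic GNNs with scoring functions. arXiv:2508.14091, 2025.

Ali Sadeghian, Mohammadreza Armandpour, Patrick Ding, and Daisy Zhe Wang. DRUM: End-to-end differentiable rule mining on knowledge graphs. In *NeurIPS*, 2019.

David J. Tena Cucala, Bernardo Cuenca Grau, and Boris Motik. Faithful approaches to rule learning. In *KR*, 2022.

David J. Tena Cucala, Bernardo Cuenca Grau, Boris Motik, and Egor V. Kostylev. On the correspondence between monotonic max-sum GNNs and Datalog. In *KR*, 2023. arXiv:2305.18015.

Geoffrey G. Towell and Jude W. Shavlik. Extracting refined rules from knowledge-based neural networks. *Machine Learning*, 13:71–101, 1993.

Xiaxia Wang, David J. Tena Cucala, Bernardo Cuenca Grau, and Ian Horrocks. Faithful rule extraction for differentiable rule learning models. In *ICLR*, 2024.

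Fan Yang, Zhilin Yang, and William W. Cohen. Differentiable learning of logical rules for knowledge base reasoning. In *NeurIPS*, 2017.

## A PROOFS

**Lemma 1.** *If $P$ is the set of all paths from $c$ to $d$ in $\mathcal D$, then $\mathbf V^h(c,d)=\varphi_h(P)$.*

*Proof.* Multiply out (1), drop the identity factors $\mathbf M_{2\delta+1}$, and collect the terms with the same remaining word. By (2), this gives

$$\mathbf V^h=\sum_{w=k_1\cdots k_\ell\in\Omega}\varphi_h(w)\,\mathbf M_{k_1}\cdots\mathbf M_{k_\ell},$$

where the empty product is the identity. By the definition of matrix multiplication, the $(c,d)$ entry of $\mathbf M_{k_1}\cdots\mathbf M_{k_\ell}$ counts the paths from $c$ to $d$ with label $w$. $\square$

**Lemma 2.** *Rule $r_{h,C}$ derives $R_h(c,d)$ from $\mathcal D$ if and only if some set of paths from $c$ to $d$ in $\mathcal D$ has profile $C$.*

*Proof.* Map $x$ to $c$ and $y$ to $d$. For $w\ne\lambda$, the atoms of $\phi_{w,C(w)}$ say that each of the $C(w)$ sequences $z^p_0,\dots,z^p_\ell$ is mapped to a path from $c$ to $d$ with label $w$. Its inequalities say that these paths are pairwise distinct. Different labels share only the variables $x$ and $y$, so their paths can be chosen independently. Finally, replacing $y$ by $x$ when $C(\lambda)=1$ adds exactly the requirement $c=d$, that is, the existence of a path from $c$ to $d$ with label $\lambda$. $\square$

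**Theorem 1.** *For every DRUM model $\mathcal M$, the program returned by Algorithm 1 with $\gamma=\beta$ is faithful for $\mathcal M$. The number of steps taken by the algorithm is bounded as in (4).*

*Proof.* Let $\mathcal R$ be the returned program. Fix a dataset $\mathcal D$, constants $c,d$ of $\mathcal D$, and a predicate $R_h$. Call a set $S$ of paths from $c$ to $d$ *heavy* if $\varphi_h(S)>\beta$. Weights are non-negative, so Lemma 1 gives

$$R_h(c,d)\in T_{\mathcal M}(\mathcal D)\iff\text{there is a heavy set.}$$

Lines 3–6 add up the terms of (2), so a set is heavy exactly when its profile passes the test in line 10. Hence Lemma 2 gives

$$R_h(c,d)\in T_{\mathcal R}(\mathcal D)\iff\text{there is a heavy set whose profile is pointwise at most }\omega_h.$$

**(Soundness)** The second condition implies the first.

**(Completeness)** Suppose that there is a heavy set. Since there are finitely many paths, we can take one, $S$, that is minimal under inclusion. Let $C$ be its profile. All bounds are non-negative, so it suffices to show $C(w)\le\omega_h(w)$ for each label $w$ occurring in $S$.

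Removing one path with label $w$ leaves a set that is not heavy and that still contains $C(w)-1$ paths with this label. Therefore

$$(C(w)-1)\,\varphi_h(w)\ \le\ \varphi_h(S)-\varphi_h(w)\ \le\ \beta\ <\ \varphi_h(S).$$

This shows that $\beta\ge0$, that $\varphi_h(w)>0$, and that $C(w)\le\lfloor\beta/\varphi_h(w)\rfloor+1$, which is the required bound for $|w|\ge2$. For $|w|\le1$, a path is determined by its label and endpoints, so $C(w)\le1=\omega_h(w)$.

**(Time Complexity)** For each of the $\delta$ values of $h$, lines 3–8 take $\mathcal O(NL(2\delta+1)^L)$ steps, as $|\Omega|\le(2\delta+1)^L$. Line 9 considers at most $2(\omega+1)^m$ functions $C$. For each, line 10 evaluates a sum of $m+1$ terms and writes at most one rule, of size $\mathcal O(mL\omega^2)$ by (3). Adding these costs gives (4). $\square$

## B THE PUBLISHED FORM OF THE RUNNING TIME

We now examine (5) under the stricter reading in which its hidden constant may not depend on any parameter.

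**Proposition 1.** *Require the constant hidden in (5) to be absolute.*

*(a) For $\delta,\omega\ge2$, Algorithm 1 meets (5) whenever $L\le2\delta$. It does so for all $L$ if the weights (2) are computed by multiplying out one factor at a time.*

*(b) The size of the output violates (5) on a family of models with $\omega=1$, and on a family with $\delta=1$. For unrestricted $L$, executing lines 4–6 literally violates (5) even with $\delta=\omega=2$.*

*Proof.* (a) For $\delta\ge2$ we have $m\le(K-4)/3$, and for $\omega\ge2$ we have $\omega+1\le\omega^2$. Thus

$$\delta m\,\omega^2(\omega+1)^m\le K\omega^{2m+2}\le K\omega^K.$$

If $L\le2\delta$, then also $\delta(2\delta+1)^L\le e\,\delta(2\delta)^L\le eK$, so (4) implies (5).

For arbitrary $L$, note that $\varphi_h(k_1\cdots k_\ell)$ is the coefficient of $X_{k_1}\cdots X_{k_\ell}$ in the following polynomial in non-commuting variables:

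$$\sum_{i=1}^N\prod_{j=1}^L\Big(\mathbf a^h(i,j,2\delta+1)+\sum_{k=1}^{2\delta}\mathbf a^h(i,j,k)\,X_k\Big).$$

Multiplying a partial product by its next factor produces at most $m+1$ coefficients, each from at most two previous ones. All weights can therefore be computed in $\mathcal O(\delta NLm)$ steps, which is $\mathcal O(LKN)$.

(b) Let $N\ge L\ge2$. For $i\le L$, set $\mathbf a^h(i,j,k)=1$ if either $j\le i$ and $k\le2\delta$, or $j>i$ and $k=2\delta+1$. Set all other entries to 0. Then $\varphi_h(w)=1$ for every $w\ne\lambda$. In each of the following families, we take $\gamma=\beta$ and let $L$ grow.

- Let $\beta=0$ and $N=L$. Then $\omega=1$ and the output has at least $2^m-1$ rules. The expression in (5) is $LK(L+1)$, which is polynomially bounded in $m$ because $L\le m$ and $K\le m^2$.
- Let $\beta=1$, $\delta=1$ and $N=L$. Then $\omega=2$, and there are $K-4$ words of length at least 2. Every $C$ with value 1 on both words of length 1 passes the test, so the output has at least $3^{K-4}$ rules. The expression in (5) is only $LK(L+2^K)$.
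- Let $\beta=1$, $\delta=2$ and $N=2^K$. Then $\omega=2$, and the expression in (5) is $8NL\cdot4^L$. Executed literally, lines 4–6 take at least $NL\cdot5^L$ steps. $\square$
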